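\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{perspective}{Perspective}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\met}{\mathrm{d}}
\newcommand{\Eval}{\mathtt{Eval}}
\newcommand{\rd}{\mathtt{rd}}
\newcommand{\dl}{\mathtt{dl}}
\newcommand{\rdl}{\mathtt{rdl}}
\newcommand{\kfrac}{\mathrm{frac}}
\DeclareMathOperator*{\Ex}{\mathbf{E}}
\DeclareMathOperator*{\Prob}{\mathbf{Pr}}
\DeclareMathOperator{\tr}{tr}

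\title{Characterizing Linear Learning Without Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Feldman (COLT'17) showed that the statistical query complexity of a search problem is governed by
the hardest decision problem inside it. Nietner extended this characterization to learning linear
function classes from evaluation queries, which includes quantum statistical queries. Both proofs
run an online learning algorithm and appeal to its regret bound. In this work, we give a short,
self-contained proof with no online learning. The learner minimizes a strongly convex function over
the points that agree with all answers so far, and its progress follows from convexity at a single
midpoint. The proof keeps the tolerance and success probability of Nietner's theorem, needs weaker
assumptions, and removes a logarithmic factor from the query bound.
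\end{abstract}

\section{Introduction}

Many learning algorithms see their data only through approximate expectation values. Kearns'
statistical query (SQ) model \cite{Kea98} describes this kind of access for distributions, and the
quantum statistical query (QSQ) model \cite{AGY20} does so for quantum states. Nietner \cite{Nie23}
treats both, along with access to a loss function, as instances of one \emph{evaluation oracle}.

The main theorem of that framework generalizes a result of Feldman \cite{Fel17} and has two halves.
A dimension built from single queries bounds the query complexity of every learning problem from
below. For linear function classes, the same dimension also bounds it from above. The upper bound
is the harder half, since it has to assemble an adaptive learner out of single queries.

In this work, we reprove both halves. Our proof of the upper bound differs from the known one in
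three ways.
\begin{enumerate}
    \item It quotes no regret bound and uses no mirror map, Bregman projection or step size. One
    inequality, \eqref{eq:progress}, takes the place of all of these.
    \item It uses duality only for a finite matrix, where we prove what is needed in a few lines.
    \item It gives a better bound: the factor $\log(r/(\tau\delta))$ of \cite{Nie23} becomes
    $\log(2/\delta)$.
\end{enumerate}

\subsection{Overview of Formalism}

We recall the model and the dimensions of \cite{Fel17,Nie23} in Section~\ref{sec:model}. The
theorem and the idea of the proof follow in Section~\ref{sec:statement}.

\subsubsection{Learning from Evaluation Queries}\label{sec:model}

A \emph{learning problem} $\mc Z:\mc S\to\mc P(\mc T)$ assigns to each source $s\in\mc S$ a
non-empty set $\mc Z(s)$ of valid targets. The sources are functions from a set $\mc X$ of queries
to a metric space $(M,\met)$. The oracle $\Eval_\tau(s)$ may answer a query $x$ by any $v$ with
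$\met(v,s(x))\leq\tau$. A learner has to find an element of $\mc Z(s)$, however these answers are
chosen. For a target $t$, a distribution $\vartheta$ over targets and $\gamma>0$, put
\[
    \mc Z_t=\{s\in\mc S\mid t\in\mc Z(s)\}\,,\qquad
    \mc Z_\vartheta(\gamma)=\{s\in\mc S\mid \vartheta(\mc Z(s))\geq\gamma\}\,.
\]
These are the sources that are solved by guessing $t$, or by guessing according to $\vartheta$.

\begin{definition}[Dimensions]
For a reference function $f\in M^{\mc X}$, a distribution $\mu$ over sources and a set
$\mc B\subseteq\mc S$, let
\begin{align*}
    \kfrac(\mu,f,\tau)&=\sup_{x\in\mc X}\Prob_{s\sim\mu}[\met(s(x),f(x))>\tau]\,,&
    \rd(\mc B,f,\tau)&=\sup_{\mu\text{ over }\mc B}\kfrac(\mu,f,\tau)^{-1}\,,\\
    \dl(\mc Z,\tau)&=\sup_f\inf_t\,\rd(\mc S\setminus\mc Z_t,f,\tau)\,,&
    \rdl(\mc Z,\tau,\gamma)&=\sup_f\inf_\vartheta\,\rd(\mc S\setminus\mc Z_\vartheta(\gamma),f,\tau)\,.
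\end{align*}
We set $0^{-1}=\infty$ and $\rd(\varnothing,f,\tau)=0$. For non-empty $\mc B$ we have
$\rd(\mc B,f,\tau)\geq1$.
\end{definition}

\subsubsection{Characterizing Linear Learning Problems}\label{sec:statement}

The problem is \emph{linear} if $\mc S$ lies in a real or complex normed space $\mc V$ and $\mc X$
is the closed unit ball of the dual space. We write $u(x)$ for the pairing of $u\in\mc V$ with
$x\in\mc X$. Thus $u(x)$ is linear in $u$, and $\abs{u(x)}\leq\norm u$.

\begin{definition}[Potential]
Let $r,\zeta>0$. An \emph{$(r,\zeta)$-potential} for $\mc S$ is a continuous function
$\Phi:\mc K\to[0,r]$ on a compact convex set $\mc K\supseteq\mc S$ such that
\begin{equation}\label{eq:midpoint}
    \Phi\Bigl(\frac{u+w}{2}\Bigr)\leq\frac{\Phi(u)+\Phi(w)}{2}-\frac\zeta8\norm{u-w}^2
    \qquad\text{for all }u,w\in\mc K\,.
\end{equation}
\end{definition}

The mirror descent set-up assumed in \cite{Nie23} provides a potential with the same $r$ and
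$\zeta$ (Remark~\ref{rem:compare}). The following statement therefore contains Corollaries~5.1
and~5.2 and Theorems~5.4 and~5.5 of that work.

\begin{theorem}[Characterization of Linear Learning]\label{thm:main}
Let $\mc Z$ be a learning problem, $\tau>0$ and $0<\gamma,\delta<\alpha\leq1$.
\begin{enumerate}
    \item[(a)] Learning $\mc Z$ from $\Eval_\tau$ with success probability $\alpha$ takes at least
    $(\alpha-\gamma)\cdot\rdl(\mc Z,\tau,\gamma)$ queries. Learning it deterministically takes at
    least $\dl(\mc Z,\tau)$ queries.
\end{enumerate}
Suppose further that $\mc Z$ is linear and that $\mc S$ has an $(r,\zeta)$-potential.
\begin{enumerate}
    \item[(b)] A random algorithm learns $\mc Z$ with success probability at least $\alpha-\delta$
    from
    \[
        O\Bigl(\frac{r\cdot\rdl(\mc Z,\tau,\alpha)}{\zeta\tau^2}\cdot\ln\frac2\delta\Bigr)
        \quad\text{queries to }\Eval_{\tau/3}\,.
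    \]
    \item[(c)] If $\mc S$ is finite, a deterministic algorithm learns $\mc Z$ from
    \[
        O\Bigl(\frac{r\cdot\dl(\mc Z,\tau)}{\zeta\tau^2}\cdot\ln\abs{\mc S}\Bigr)
        \quad\text{queries to }\Eval_{\tau/3}\,.
    \]
\end{enumerate}
\end{theorem}

\paragraph{Prior Work:} The known proofs of (b) and (c) maintain a hypothesis $f$. The dimension
supplies a guess for $f$, together with queries that tell $f$ apart from each source on which the
guess fails. When an answer disagrees with $f$, the query is given a sign and passed to an online
learner, whose regret bound limits the number of updates. The online learner is multiplicative
weights in \cite{Fel17} and mirror descent in \cite{Nie23}. An earlier characterization for PAC
learning under a fixed distribution uses projected gradient steps \cite{Fel12}. In \cite{Nie23} the
regret bound is quoted as Theorem~5.3, and Appendix~B sets up the notions it requires.

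\paragraph{Our Contribution:} We keep Feldman's guesses and distinguishing queries, and dispense
with the online learner.

\begin{perspective}
The answers cut out a shrinking sequence of convex sets. The minimizer of $\Phi$ over the current
set can move only by raising $\Phi$, so in most rounds it barely moves. In such a round it has
predicted every new answer.
\end{perspective}

Our learner looks only at how far the minimizer moves. It runs for a fixed number of rounds and
uses the guess from a random round with little movement. This choice avoids a union bound over the
rounds, which saves the logarithm. For the lower bounds we use the simulation argument of
\cite{Fel17,Nie23}. Our only change there is to record it as one inequality, from which the
worst-case and average-case versions all follow.

\paragraph{Related Work:} Selecting a consistent hypothesis by a convex criterion goes back to
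Jaynes' maximum entropy principle \cite{Jay57}. Bounding the number of steps by the growth of the
minimum over nested sets is also a known technique. It appears in online maximum margin
classification \cite{LL02}, in the level method of Ben-Tal and Nemirovski \cite{BN05} and in
totally corrective boosting \cite{WLR06}. Sz\"or\'enyi \cite{Szo09} used consistent learners to
simplify the SQ characterization for concept classes under a fixed distribution, with a different
dimension based on correlations. Returning the hypothesis of a random round is familiar from
online-to-batch conversions \cite{HW95}. We claim only the use of these ideas to prove
Theorem~\ref{thm:main}, and the improved bound in (b). We know of no earlier source for either.

\subsection{Overview of Applications}

Section~\ref{sec:applications} gives potentials for the linear oracles considered in \cite{Nie23}.
For SQs and (multi-copy) QSQs, the hypothesis is the consistent state of largest entropy. For
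correlational queries, it is the consistent vector of smallest norm. We do not revisit the
concentration estimates for particular ensembles in \cite[Part~II]{Nie23}. They are inputs to the
lower bounds and play no part in the characterization.

\subsection{Discussion and Future Work}

The shorter proof has two costs, neither of which affects the statement of the theorem. Our leading
constant is $288$, compared with $18$ in the proof in \cite{Nie23}. Also, our learner stores all
answers and solves a convex program in each round, so it does not replace multiplicative weights in
Feldman's application to memory-limited algorithms \cite{Fel17}. It would be interesting to know
for which problems the full product of $r/(\zeta\tau^2)$ and the dimension is necessary.

\part{Formalism}

\section{General}

\subsection{Set-Up}

In this section $\mc Z$ need not be linear. Only queries are counted, and queries and answers are
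classical. A quantum algorithm can therefore be replaced by a probabilistic one with the same
behavior. The \emph{success probability} $a(s)$ of a $q$-query algorithm is the probability that it
returns an element of $\mc Z(s)$ after at most $q$ queries, in the worst case over the strategies
of the oracle for $s$. As in \cite{Nie23}, the events in the definitions and lower bounds are taken
to be measurable. We write $y_+=\max\{y,0\}$.

\subsection{Lower Bounds}

\begin{lemma}[Simulation. Adapted from \cite{Fel17}]\label{lem:simulation}
Consider a $q$-query algorithm with access to $\Eval_\tau$, and let $f\in M^{\mc X}$. There is a
distribution $\vartheta$ over $\mc T$ such that every distribution $\mu$ over $\mc S$ satisfies
\begin{equation}\label{eq:simulation}
    \Ex_{s\sim\mu}\bigl[\bigl(a(s)-\vartheta(\mc Z(s))\bigr)_+\bigr]\leq q\cdot\kfrac(\mu,f,\tau)\,.
\end{equation}
If the algorithm is deterministic, then $\vartheta$ is a point mass.
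\end{lemma}

\begin{proof}
Give the algorithm the answer $f(x)$ to each query $x$, and allow it at most $q$ queries. Let
$x_1,\dots,x_q$ be the queries and $\vartheta$ the law of the output, with default values where
these are missing. For a source $s$, consider the oracle that answers $f(x)$ when this is within
$\tau$ of $s(x)$, and $s(x)$ otherwise. With the same coins, the two runs agree unless
$\met(s(x_i),f(x_i))>\tau$ for some $i$. Hence
\[
    \bigl(a(s)-\vartheta(\mc Z(s))\bigr)_+\leq\sum_{i=1}^q\Prob[\met(s(x_i),f(x_i))>\tau]\,.
\]
The law of $x_i$ does not depend on $s$, so each term has $\mu$-average at most
$\kfrac(\mu,f,\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $a(s)\geq\alpha$ for all $s$. Fix $f$ and take $\vartheta$ from the lemma. The integrand in
\eqref{eq:simulation} exceeds $\alpha-\gamma$ on $\mc S\setminus\mc Z_\vartheta(\gamma)$. Letting
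$\mu$ range over the distributions on this set gives
$q\geq(\alpha-\gamma)\,\rd(\mc S\setminus\mc Z_\vartheta(\gamma),f,\tau)$. For a deterministic
learner, $\vartheta$ is the point mass at some $t$ and the integrand is $1$ on
$\mc S\setminus\mc Z_t$, so $q\geq\rd(\mc S\setminus\mc Z_t,f,\tau)$. Since $f$ was arbitrary, both
claims follow.
\end{proof}

The average-case bounds \cite[Theorems~2.1, 2.2 and~2.4]{Nie23} come from the same inequality.

\begin{corollary}[Average-Case Lower Bounds]
Fix $\mu$, $f$ and a $q$-query algorithm. If $\Ex_{s\sim\mu}[a(s)]\geq\beta$, then
\[
    q\cdot\kfrac(\mu,f,\tau)\geq\beta-\sup_t\mu(\mc Z_t)\,.
\]
If $\Prob_{s\sim\mu}[a(s)\geq\alpha]\geq\beta$ and $0<\gamma<\alpha$, then
\[
    q\cdot\kfrac(\mu,f,\tau)\geq(\alpha-\gamma)\Bigl(\beta-\sup_\vartheta\mu(\mc Z_\vartheta(\gamma))\Bigr)\,,
\]
and this last inequality is strict when its right-hand side is positive.
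\end{corollary}

\begin{proof}
For the first claim, drop the positive part in \eqref{eq:simulation} and use
$\Ex_{s\sim\mu}[\vartheta(\mc Z(s))]=\Ex_{t\sim\vartheta}[\mu(\mc Z_t)]$. For the second, the
integrand exceeds $\alpha-\gamma$ on a set of measure at least
$\beta-\mu(\mc Z_\vartheta(\gamma))$.
\end{proof}

\section{Special Case: Linear Function Classes}

From now on $\mc Z$ is linear, $\Phi:\mc K\to[0,r]$ is an $(r,\zeta)$-potential, and
\[
    T=\Bigl\lceil\frac{144\,r}{\zeta\tau^2}\Bigr\rceil\,.
\]

\subsection{Random Covers}

We first turn the dimension into a distribution over queries, which Feldman calls a randomized
cover \cite{Fel17}. The second paragraph of the proof is the classical nearest-point argument for
the finite minimax theorem \cite{NM44}. We include it so that the proof relies on no quoted result.

\begin{lemma}[Random Cover]\label{lem:cover}
Let $\mc B\subseteq\mc S$, $f\in\mc K$ and $d\geq1$ with $\rd(\mc B,f,\tau)<d$. Then there is a
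finitely supported distribution $\nu$ over $\mc X$ such that
\begin{equation}\label{eq:cover}
    \Prob_{x\sim\nu}\Bigl[\abs{s(x)-f(x)}>\frac{5\tau}{6}\Bigr]\geq\frac1d
    \qquad\text{for all }s\in\mc B\,.
\end{equation}
\end{lemma}

\begin{proof}
As $\mc K$ is compact, there is a finite $\mc B_0\subseteq\mc B$ such that every point of $\mc B$
is within $\tau/6$ of $\mc B_0$. For a query $x$, let $c_x\in\{0,1\}^{\mc B_0}$ indicate the $s$
with $\abs{s(x)-f(x)}>\tau$. By the triangle inequality, it suffices to find a convex combination
of these finitely many vectors whose entries are all at least $1/d$.

Choose the convex combination $c$ that minimizes $\sum_s w(s)^2$, where $w(s)=(1/d-c(s))_+$.
Suppose $w\neq0$. Applying $\rd(\mc B,f,\tau)<d$ to the distribution proportional to $w$ gives a
query $x$ with $\langle w,c_x\rangle>\frac1d\sum_sw(s)>\langle w,c\rangle$. The objective has
gradient $-2w$ at $c$, so it decreases as $c$ moves towards $c_x$. This contradicts the choice of
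$c$, and so $w=0$.
\end{proof}

\subsection{Characterization of Linear Learning}

\begin{theorem}[Random Upper Bound]\label{thm:random}
Let $0<\delta<\alpha\leq1$ and $d\geq1$ with $\rdl(\mc Z,\tau,\alpha)<d$. Put
$p=\lceil d\ln(2/\delta)\rceil$. Then $\mc Z$ can be learned with success probability at least
$\alpha-\delta$ from $2Tp$ queries to $\Eval_{\tau/3}$.
\end{theorem}

\begin{proof}
For each $f\in\mc K$, fix a distribution $\vartheta_f$ such that
$\mc B_f=\mc S\setminus\mc Z_{\vartheta_f}(\alpha)$ has $\rd(\mc B_f,f,\tau)<d$. Let $\nu_f$ be a
cover of $\mc B_f$ as in Lemma~\ref{lem:cover}.

Write $\mc K_i$ for the set of $u\in\mc K$ such that $\abs{u(x)-v}\leq\tau/3$ for every query $x$
and its answer $v$ from before round $i$. These sets are nested, compact and convex, and they
contain the unknown source $s$. Let $f_i$ minimize $\Phi$ over $\mc K_i$. The learner acts as
follows.\footnote{Once any randomness of the oracle is fixed, there are only finitely many possible
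sequences of queries and answers. So the choices $f\mapsto(\vartheta_f,\nu_f)$ need not be
measurable.}
\begin{enumerate}
    \item In round $i=1,\dots,2T$, ask $p$ queries drawn independently from $\nu_{f_i}$. Call the
    round \emph{quiet} if $\norm{f_{i+1}-f_i}\leq\tau/6$.
    \item Choose a quiet round $i$ uniformly at random and return $t\sim\vartheta_{f_i}$.
\end{enumerate}

\emph{Most rounds are quiet.} The midpoint of $f_i$ and $f_{i+1}$ lies in $\mc K_i$, so its
potential is at least $\Phi(f_i)$. By \eqref{eq:midpoint},
\begin{equation}\label{eq:progress}
    \Phi(f_{i+1})-\Phi(f_i)\geq\frac\zeta4\norm{f_{i+1}-f_i}^2\,.
\end{equation}
Thus the potential never falls, and a round that is not quiet raises it by more than
$\zeta\tau^2/144\geq r/T$. There are fewer than $T$ such rounds, so more than $T$ rounds are quiet.

\emph{Quiet rounds rarely mislead.} In a quiet round, every query $x$ and its answer $v$ satisfy
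\begin{equation}\label{eq:quiet}
    \abs{s(x)-f_i(x)}\leq\abs{s(x)-v}+\abs{v-f_{i+1}(x)}+\norm{f_{i+1}-f_i}
    \leq\frac\tau3+\frac\tau3+\frac\tau6=\frac{5\tau}{6}\,.
\end{equation}
Call round $i$ \emph{misleading} if it is quiet and $s\in\mc B_{f_i}$. The earlier rounds determine
$f_i$. Conditioned on them, \eqref{eq:cover} and \eqref{eq:quiet} show that round $i$ is misleading
with probability at most $(1-1/d)^p\leq\delta/2$. The expected number of misleading rounds is
therefore at most $T\delta$. The learner always chooses among more than $T$ rounds, so it picks a
misleading one with probability at most $\delta$. Otherwise
$s\in\mc Z_{\vartheta_{f_i}}(\alpha)$, and $t$ is valid with probability at least $\alpha$. The
success probability is at least $(1-\delta)\alpha\geq\alpha-\delta$.
\end{proof}

For finite $\mc S$, the queries can be fixed in advance for each hypothesis.

\begin{theorem}[Deterministic Upper Bound]\label{thm:deterministic}
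Let $2\leq\abs{\mc S}<\infty$ and $d\geq1$ with $\dl(\mc Z,\tau)<d$. Put
$p=\lceil d\ln\abs{\mc S}\rceil$. Then $\mc Z$ can be learned deterministically from $Tp$ queries
to $\Eval_{\tau/3}$.
\end{theorem}

\begin{proof}
For each $f\in\mc K$, fix a target $t_f$ such that $\mc B_f=\mc S\setminus\mc Z_{t_f}$ has
$\rd(\mc B_f,f,\tau)<d$. Since $\abs{\mc S}(1-1/d)^p<1$, Lemma~\ref{lem:cover} gives a list of $p$
queries that contains, for each $s\in\mc B_f$, an $x$ with $\abs{s(x)-f(x)}>5\tau/6$. Run $T$
rounds as above, asking the list for $f_i$ in round $i$. By \eqref{eq:progress}, some round $i$ is
quiet. By \eqref{eq:quiet}, the source is not in $\mc B_{f_i}$, so $t_{f_i}$ is valid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
It remains only to absorb the rounding into the $O$-notation. Let $D$ be the dimension in question.
We may assume $D<\infty$ and $\abs{\mc S}\geq2$. By \eqref{eq:midpoint}, any $u,w\in\mc K$ satisfy
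$\norm{u-w}^2\leq8r/\zeta$. So if $8r\leq\zeta\tau^2$, then $\rd(\mc B,f,\tau)=\infty$ for every
$f\in\mc K$ and every non-empty $\mc B$. In that case, and also if $D<1$, some guess leaves no
source unsolved and no query is needed. In the remaining case, apply Theorem~\ref{thm:random}
or~\ref{thm:deterministic} with $d=2D$. The numbers rounded up in $T$ and $p$ exceed $1$, so
rounding at most doubles them.
\end{proof}

\begin{remark}[Comparison with the Original Statement]\label{rem:compare}
In \cite{Nie23} one is given a $\zeta$-strongly convex function $R$ on an open convex set. It is
continuous on the closure of that set, which contains $\mc S$. One is also given a center $v$ with
$D_R(s,v)\leq r$ for all $s\in\mc S$, where
\[
    D_R(u,v)=R(u)-R(v)-\langle\nabla R(v),u-v\rangle
\]
is the Bregman divergence. Take $\mc K=\operatorname{conv}\mc S$ and $\Phi=D_R(\,\cdot\,,v)$. Then
$\Phi$ differs from $R$ by an affine function, so it is continuous and satisfies
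\eqref{eq:midpoint}. Convexity gives $0\leq\Phi\leq r$ on $\mc K$. The set $\mc K$ is compact,
because $\mc S$ is finite in \cite[Theorem~5.4]{Nie23}, while \cite[Theorem~5.5]{Nie23} assumes
that $\mc S$ and the dual unit ball are compact, which makes $\mc V$ finite dimensional. Hence
$\Phi$ is an $(r,\zeta)$-potential. Nietner also mentions reflexive spaces, which we cover in
Appendix~\ref{app:reflexive}.

The logarithm in \cite[Theorem~5.5]{Nie23} is displayed as $\log(r/(\tau\delta))$. It stands for
the factor $\ln(18r/(\zeta\tau^2\delta))$ obtained in the proof there. This factor exceeds our
$\ln(2/\delta)$ whenever $8r>\zeta\tau^2$, and we have seen that no query is needed otherwise.
\end{remark}

\part{Applications}

\section{(Quantum) Statistical Query Learning}\label{sec:applications}

To apply Theorem~\ref{thm:main} to an oracle, one only has to check \eqref{eq:midpoint}. Two
standard choices cover the oracles in \cite[Table~1]{Nie23}.

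\begin{example}[Statistical and Quantum Statistical Queries]
Let $\mc K$ be the set of $N$-dimensional quantum states with the trace norm, and let
$\Phi(\rho)=\ln N+\tr[\rho\ln\rho]\in[0,\ln N]$. The quantum Pinsker inequality \cite{Wat18} states
that $D(\rho\Vert\omega)=\tr[\rho(\ln\rho-\ln\omega)]\geq\frac12\norm{\rho-\omega}_{\tr}^2$ for
states $\rho$ and $\omega$. With $\omega=(\rho+\sigma)/2$ it gives
\[
    \frac{\Phi(\rho)+\Phi(\sigma)}2-\Phi(\omega)
    =\frac{D(\rho\Vert\omega)+D(\sigma\Vert\omega)}2\geq\frac18\norm{\rho-\sigma}_{\tr}^2\,.
\]
So $\Phi$ is a $(\ln N,1)$-potential. Diagonal states give the SQ model. The $k$-copy QSQ oracle is
the QSQ oracle for $\rho^{\otimes k}$, for which $r=k\ln N$. With the dimension computed for
$k$-copy queries, success probability $\alpha-\delta$ is thus reached after
\[
    O\Bigl(\frac{k\ln N}{\tau^2}\cdot\rdl(\mc Z,\tau,\alpha)\cdot\ln\frac2\delta\Bigr)
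\]
queries of tolerance $\tau/3$.
\end{example}

\begin{example}[Correlational Queries]
Let $\mc K$ be the unit ball of a finite dimensional real or complex Hilbert space, and let
$\Phi(u)=\frac12\norm u^2$. By the parallelogram law, \eqref{eq:midpoint} holds with equality for
$\zeta=1$, so $\Phi$ is a $(\frac12,1)$-potential. After factoring out vectors of norm zero, this
covers the correlational, quantum correlational, quantum unitary and matrix correlational oracles.
\end{example}

\appendix
\part*{Appendix}

\section{Reflexive Spaces}\label{app:reflexive}

This appendix is not needed for Theorem~\ref{thm:main}. Let $\mc V$ be reflexive, let
$\mc K\supseteq\mc S$ be any convex set, and let $\Phi:\mc K\to[0,r]$ be any function satisfying
\eqref{eq:midpoint}. Then Theorem~\ref{thm:random} holds with
$T=\lceil288\,r/(\zeta\tau^2)\rceil$. Compactness and continuity were used in two places, which we
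treat in turn.

\paragraph{Minimizers:} Let $m_i=\inf_{\mc K_i}\Phi$, and choose $f_i\in\mc K_i$ with
$\Phi(f_i)\leq m_i+r/(4T)$. The midpoint argument now gives
$\frac\zeta4\norm{f_{i+1}-f_i}^2\leq m_{i+1}-m_i+r/(2T)$. Over $2T$ rounds the right-hand sides sum
to at most $2r$. Again fewer than $T$ rounds fail to be quiet.

\paragraph{Covers:} The ball $\mc X$ is weakly compact. Hence the Radon probability measures on it
form a weak-$*$ compact set, on which $\nu\mapsto\nu(C)$ is upper semicontinuous for every weakly
closed $C$. For each $s\in\mc B$, the condition
$\Prob_{x\sim\nu}[\abs{s(x)-f(x)}\geq\tau]\geq1/d$ therefore defines a closed set of measures. Any
finitely many of these sets intersect, by the second paragraph of the proof of
Lemma~\ref{lem:cover}. So one $\nu$ lies in all of them.

By a theorem of Phillips and Grothendieck (see \cite{Sch73}), a Radon probability measure for the
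weak topology of a Banach space is concentrated on a norm-separable set. Fix a dense sequence in
such a subset of $\mc X$, and fix $\eta>0$ with $\eta\sqrt{8r/\zeta}<\tau/6$. Replace $x\sim\nu$ by
the first term of the sequence at distance at most $\eta$. Since $\norm{s-f}\leq\sqrt{8r/\zeta}$,
this yields a countably supported distribution satisfying \eqref{eq:cover}. There are then only
countably many sequences of queries and answers, and the rest of the proof is unchanged.

\end{document}
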